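# Hybrid Proximal-Point Methods with Vanishing Parameters in Smooth 2-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of a maximal monotone inclusion, an inverse-strongly monotone variational inequality and a mixed equilibrium problem in a smooth, 2-uniformly convex Banach space, assuming that one exists. The strong convergence theorem of Wattanawitoon and Kumam (2011) requires resolvent parameters with $\liminf r_n>0$. We give a hybrid method that contains theirs and converges strongly whenever $\sum r_n=\infty$. If the domain of the operator and the constraint set both have interior points, arbitrary positive $r_n$ are allowed. In general the divergence condition is optimal in every infinite-dimensional space of this class: if $\sum r_n<\infty$, each deterministic method that uses these resolvents fails to converge, even weakly, to a zero of some maximal monotone operator that has one. An application to complementarity problems is included.

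## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with dual $E^*$ and normalized duality mapping $J$. Given a maximal monotone operator $T\subset E\times E^*$, one seeks $v\in E$ with $0\in Tv$. The *proximal point algorithm* is

$$x_{n+1}=J^T_{r_n}x_n,\qquad J_r^T=(J+rT)^{-1}J. \tag{1.1}$$

In a Hilbert space with $T^{-1}0\ne\emptyset$, Rockafellar [1] obtained weak convergence when $\liminf r_n>0$. In 1978, Brézis and Lions [2] relaxed this condition to $\sum r_n^2=\infty$. Strongly convergent hybrid versions are due to Solodov and Svaiter [3] and, in Banach spaces, to Kamimura and Takahashi [4]. The shrinking projection technique was introduced in 2008 by Takahashi, Takeuchi and Kubota [5].

Let $C\subset E$ be nonempty, closed and convex. For $A:C\to E^*$, $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *variational inequality* and the *mixed equilibrium problem* have the solution sets

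$$\begin{aligned}
\mathrm{VI}(C,A)&=\{x\in C:\langle y-x,Ax\rangle\ge0\ \ \forall y\in C\},\\
\mathrm{MEP}(\Theta,\varphi)&=\{x\in C:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.
\end{aligned}$$

We call $A$ *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Put

$$F=\mathrm{VI}(C,A)\cap T^{-1}0\cap\mathrm{MEP}(\Theta,\varphi).$$

In 2011, Wattanawitoon and Kumam [6, Theorem 3.1] considered the scheme $C_1=C$, $x_1=\Pi_Cx_0$,

$$\begin{aligned}
w_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
z_n&=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JJ^T_{r_n}w_n\big),\\
u_n&=K_{r_n}J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jz_n\big),\\
C_{n+1}&=\{z\in C_n:\phi(z,u_n)\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\
x_{n+1}&=\Pi_{C_{n+1}}x_0 .
\end{aligned}\tag{1.2}$$

The functional $\phi$, the projection $\Pi$ and the equilibrium resolvent $K_r$ are recalled in Section 2. They proved that $x_n\to\Pi_Fx_0$ when $E$ is uniformly smooth and 2-uniformly convex with constant $1/c$, $F\neq\emptyset$, and $\|Ay\|\le\|Ay-Au\|$ for $y\in C$, $u\in F$. Their control conditions are $\alpha_n\to0$, $\limsup\beta_n<1$, $\lambda_n\in[a,b]\subset(0,c^2\alpha/2)$ and

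$$\liminf_{n\to\infty}r_n>0. \tag{1.3}$$

In 2015, Nakajo [7] showed that hybrid methods can dispense with the norm condition on $A$. Recently, Uba [8] treated countable families of related problems through their resolvents, in uniformly convex and uniformly smooth spaces, still under (1.3).

For a single operator in a Hilbert space, regularization is a classical route to strong convergence; see Bruck [9] for explicit steps and Lehdili and Moudafi [10] for proximal steps. Jiang and Yoon [11, Section 3.1] bound the residual of a proximal method with Halpern's anchoring [12] in terms of the sum of its step sizes. Lower bounds for deterministic resolvent methods in Euclidean spaces are given in [13, 14]. Their hard instances depend on a prescribed number of steps, so they do not decide whether an infinite run converges on each fixed problem.

In this paper we determine how far (1.3) can be weakened. For $E$ smooth and 2-uniformly convex, we prove the following.

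1. For the data of (1.2) with $F\ne\emptyset$, a block version of that scheme converges strongly to $\Pi_Fx_0$ whenever $\sum r_n=\infty$. It evaluates each $J^T_{r_n}$ and each $K_{r_n}$ once, as (1.2) does (Theorem 3.1(a)).
2. If moreover $D(T)$ and $C$ have interior points, no condition on $r_n>0$ is needed (Theorem 3.1(b)).
3. A deterministic method with parameters $\{r_n\}$ that converges to a zero of every maximal monotone operator having one exists if and only if $\sum r_n=\infty$ or $\dim E<\infty$ (Theorem 4.3).

The third statement holds in each individual space, including $\ell^p$ with $1<p<2$, which has no infinite-dimensional Hilbert subspace. Its proof combines the resisting-oracle idea of Nemirovsky and Yudin [15] with Dvoretzky's theorem. The first two statements use anchoring as in [11, 12] and the normalized steps familiar from subgradient methods.

## 2. Preliminaries

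Throughout, $E$ is smooth and 2-uniformly convex. Then $E$ is reflexive and $J$ is a norm-to-weak continuous bijection [16]. Hence

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

is continuous in each variable.

**Lemma 2.1** (see Xu [17]). *There is $\mu>0$ such that, for all $x,y\in E$,*

$$\phi(x,y)\ge\mu\|x-y\|^2. \tag{2.1}$$

We fix such a $\mu$. Integrating the inequality $\langle x-y,Jx-Jy\rangle\ge(c^2/2)\|x-y\|^2$ of [6, Lemma 2.2] along a segment shows that $\mu=c^2/2$ is admissible. Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, (2.1) gives

$$\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2,\qquad \phi(x,y)\le\mu^{-1}\|Jx-Jy\|^2. \tag{2.2}$$

Expanding the definition of $\phi$ yields

$$\phi(z,y)=\phi(z,s)-\phi(y,s)+2\langle z-y,Js-Jy\rangle. \tag{2.3}$$

If $Js=\theta Jx+(1-\theta)Jy$ with $\theta\in[0,1]$, two applications of (2.3) give

$$\phi(z,s)+\theta\phi(s,x)\le\theta\phi(z,x)+(1-\theta)\phi(z,y). \tag{2.4}$$

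The *generalized projection* $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.2** (see Alber [18]). *If $w=\Pi_Cx$ and $z\in C$, then $\langle z-w,Jx-Jw\rangle\le0$ and $\phi(z,w)+\phi(w,x)\le\phi(z,x)$.*

**Lemma 2.3** (cf. [5, 6]). *Let $C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection $C_\infty$. Then $\Pi_{C_k}x_0\to\Pi_{C_\infty}x_0$.*

*Proof.* Put $x_k=\Pi_{C_k}x_0$. The numbers $\phi(x_k,x_0)$ are nondecreasing and at most $\phi(z,x_0)$ for each $z\in C_\infty$. For $m\ge k$ we have $\mu\|x_m-x_k\|^2\le\phi(x_m,x_0)-\phi(x_k,x_0)$. So $\{x_k\}$ converges, and its limit lies in $C_\infty$ and minimizes $\phi(\cdot,x_0)$ there. □

**Lemma 2.4** (see Rockafellar [19, 20] and Minty [21]). *A monotone operator $B\subset E\times E^*$ is maximal if and only if $J+rB$ is surjective for all $r>0$. In that case:*

1. *$J_r^B$ is single-valued, and $B^{-1}0$ is closed and convex;*
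2. *$B$ is bounded on a neighborhood of each interior point of $D(B)$;*
3. *if $\dim E<\infty$, the closure of $D(B)$ is convex.*

By maximality, $0\in Bx$ as soon as $\langle x-z,z^*\rangle\le0$ for all $(z,z^*)\in B$.

We assume that $\varphi$ is convex and lower semicontinuous, and that for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ then satisfies (A1)–(A4) too, so the next result applies to it.

**Lemma 2.5** (see Aoyama, Kimura and Takahashi [22]). *Let $B_\Theta x=\emptyset$ for $x\notin C$, and for $x\in C$ let*

$$B_\Theta x=\{x^*\in E^*:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\}.$$

*Then $B_\Theta$ is maximal monotone.*

By definition, $B_\Theta^{-1}0=\mathrm{MEP}(\Theta,\varphi)$, and $J_r^{B_\Theta}$ is the mapping $K_r$ of [6]. Also $\operatorname{int}C\subset D(B_\Theta)$, because a lower semicontinuous convex function is subdifferentiable in the interior of its domain.

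**Lemma 2.6** (see Dvoretzky [23]). *If $\dim E=\infty$, then for every $N$ there are an $N$-dimensional subspace $W\subset E$ and a Euclidean norm $|\cdot|$ on $W$ with $\|w\|\le|w|\le2\|w\|$.*

**Lemma 2.7** (Krein, Krasnosel'skii and Milman; see [24, Chapter IV, Lemma 2.3]). *If $V,W\subset E$ are finite-dimensional subspaces and $\dim W>\dim V$, then some $f\in W$ satisfies $\|f\|=\operatorname{dist}(f,V)=1$.*

The following estimate replaces the norm condition on $A$ (compare [7]).

**Lemma 2.8.** *Let $A$ be $\alpha$-inverse-strongly monotone, $x,z\in C$, $\lambda>0$ and $w=\Pi_CJ^{-1}(Jx-\lambda Ax)$. Then*

$$\phi(z,w)+\Big(\mu-\frac{\lambda}{2\alpha}\Big)\|w-x\|^2\le\phi(z,x)+2\lambda\langle z-w,Az\rangle. \tag{2.5}$$

*Proof.* Lemma 2.2 and (2.3) give $\phi(z,w)\le\phi(z,x)-\phi(w,x)+2\lambda\langle z-w,Ax\rangle$. Moreover,

$$\langle z-w,Ax-Az\rangle\le-\alpha\|Ax-Az\|^2+\|x-w\|\,\|Ax-Az\|\le\frac{\|x-w\|^2}{4\alpha}.$$

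Now apply (2.1). □

We next define the mappings that will replace the resolvents in (1.2). Let $r_n>0$ and $\varepsilon_n\ge0$, and divide $\mathbb N$ into consecutive nonempty finite intervals $I_1,I_2,\dots$. Put

$$\nu_n=r_n+\varepsilon_n,\qquad \rho_k=\sum_{n\in I_k}\nu_n,\qquad \delta_k=\frac1\mu\sum_{n\in I_k}\varepsilon_n^2.$$

We require

$$\liminf_{k\to\infty}\rho_k>0,\qquad \lim_{k\to\infty}\delta_k=0. \tag{2.6}$$

Let $B$ be maximal monotone and $x\in E$. For fixed $k$, relabel the indices in $I_k$ as $j=1,\dots,N$, and put $t_0=0$, $t_j=\nu_1+\dots+\nu_j$. Starting from $h_0=x$, define

$$\begin{aligned}
s_j&=J^{-1}\Big(\frac{\nu_j}{t_j}Jx+\frac{t_{j-1}}{t_j}Jh_{j-1}\Big),\\
g_j&=J^B_{r_j}s_j,\qquad g_j^*=\frac{Js_j-Jg_j}{r_j}\in Bg_j,\\
h_j&=J^{-1}\Big(Jg_j-\frac{\varepsilon_j}{1+\|g_j^*\|}\,g_j^*\Big),
\end{aligned}\tag{2.7}$$

and set $S_k^Bx=h_N$. If $I_k=\{k\}$ and $\varepsilon_k=0$, then $S_k^B=J^B_{r_k}$.

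**Lemma 2.9.** *Assume (2.6), and let $B$ be maximal monotone with $p\in B^{-1}0$.*

1. *$\phi(p,S_k^Bx)\le\phi(p,x)+\delta_k$ for all $x\in E$.*
2. *Suppose that $\varepsilon_n\equiv0$ or $\operatorname{int}D(B)\ne\emptyset$. If, along a subsequence, $x_k\to\bar x$ and $\phi(p,x_k)-\phi(p,S_k^Bx_k)\to0$, then $0\in B\bar x$, and $S^B_kx_k\to\bar x$ along that subsequence.*

*Proof.* Put $\gamma_j=r_j+\varepsilon_j/(1+\|g_j^*\|)$, so that

$$\gamma_j\le\nu_j\le\gamma_j(1+\|g_j^*\|). \tag{2.8}$$

Apply (2.3) with $y=g_j$, once with $s=s_j$ and once with $s=h_j$. For every $z\in E$ this gives

$$\phi(z,h_j)=\phi(z,s_j)-\phi(g_j,s_j)+\phi(g_j,h_j)-2\gamma_j\langle g_j-z,g_j^*\rangle.$$

By (2.2), $\phi(g_j,h_j)\le\varepsilon_j^2/\mu$. By (2.4),

$$t_j\phi(z,s_j)\le\nu_j\phi(z,x)+t_{j-1}\phi(z,h_{j-1})-\nu_j\phi(s_j,x).$$

By (2.1), $t_j\phi(g_j,s_j)+\nu_j\phi(s_j,x)\ge\frac\mu2\nu_j\|g_j-x\|^2$. Multiply the identity by $t_j$, sum over $j\le l$, and divide by $t_l$. For every $l\le N$ we obtain

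$$\phi(z,h_l)+\frac2{t_l}\sum_{j\le l}t_j\gamma_j\langle g_j-z,g_j^*\rangle+\frac{\mu}{2t_l}\sum_{j\le l}\nu_j\|g_j-x\|^2\le\phi(z,x)+\delta_k. \tag{2.9}$$

Since $\langle g_j-p,g_j^*\rangle\ge0$, the choice $z=p$, $l=N$ proves (1).

For (2), take $x=x_k$. All limits are along the given subsequence, and we suppress the dependence of the inner points on $k$. The same choice in (2.9) shows that

$$\sigma_k^2:=\frac1{\rho_k}\sum_{j\le N}\nu_j\|g_j-x_k\|^2\longrightarrow0.$$

The indices with $t_j\ge\rho_k/2$ have total $\nu$-weight at least $\rho_k/2$. Hence one of them, $l=l(k)$, satisfies $\|g_l-x_k\|^2\le2\sigma_k^2$. As $\mu\|g_l-h_l\|^2\le\delta_k$, we get $h_l\to\bar x$.

For $j\le l$ put $\omega_j=t_j\gamma_j/t_l^2$, and let $\Omega_k=\sum_{j\le l}\omega_j$. By (2.9) and (2.6), for each fixed $z\in E$,

$$\sum_{j\le l}\omega_j\langle g_j-z,g_j^*\rangle\le\frac{|\phi(z,x_k)-\phi(z,h_l)|+\delta_k}{\rho_k}\longrightarrow0. \tag{2.10}$$

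Since $\omega_j\le\nu_j/t_l\le2\nu_j/\rho_k$, we have $\Omega_k\le1$ and

$$\sum_{j\le l}\omega_j\|g_j-\bar x\|\le2\sigma_k+\|x_k-\bar x\|\longrightarrow0. \tag{2.11}$$

We claim that $\liminf\Omega_k>0$. Note that $\sum_{j\le l}t_j\nu_j\ge t_l^2/2$. If $\varepsilon_n\equiv0$, then $\gamma_j=\nu_j$ and $\Omega_k\ge1/2$.

Otherwise, by Lemma 2.4, $B$ is bounded by some $M$ on a closed ball in $D(B)$ with center $z_0$ and radius $\eta>0$. Testing monotonicity against the points of this ball gives

$$\eta\|g_j^*\|\le\langle g_j-z_0,g_j^*\rangle+M(\|g_j-z_0\|+\eta).$$

Together with (2.8), (2.10) and (2.11), this yields

$$\frac12\le\sum_{j\le l}\omega_j(1+\|g_j^*\|)\le\Big(1+M+\frac{M\|\bar x-z_0\|}{\eta}\Big)\Omega_k+o(1),$$

and the claim follows.

Now let $(z,z^*)\in B$. By (2.11), monotonicity and (2.10),

$$\Omega_k\langle\bar x-z,z^*\rangle=\sum_{j\le l}\omega_j\langle g_j-z,z^*\rangle+o(1)\le\sum_{j\le l}\omega_j\langle g_j-z,g_j^*\rangle+o(1)\le o(1).$$

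Thus $\langle\bar x-z,z^*\rangle\le0$, and so $0\in B\bar x$. Finally, (1) with $\bar x$ in place of $p$ gives $\phi(\bar x,S_k^Bx_k)\to0$. □

## 3. Strong Convergence Theorem

This section contains the convergence theorem for the block version of (1.2).

**Theorem 3.1.** *Let $E$ be a smooth, 2-uniformly convex Banach space and $C\subset E$ a nonempty closed convex set. Let $\Theta$ satisfy (A1)–(A4), let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, let $T$ be maximal monotone, and let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone. Assume that $F\ne\emptyset$, that (2.6) holds, and that one of the following holds:*

*(a) $\varepsilon_n\equiv0$;*

*(b) $\operatorname{int}D(T)\ne\emptyset$ and $\operatorname{int}C\ne\emptyset$.*

*Given $x_0\in E$, put $C_1=C$, $x_1=\Pi_Cx_0$ and*

$$\begin{aligned}
w_k&=\Pi_CJ^{-1}(Jx_k-\lambda_kAx_k),\qquad v_k=S_k^Tw_k,\\
z_k&=J^{-1}\big(\beta_kJx_k+(1-\beta_k)Jv_k\big),\\
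y_k&=J^{-1}\big(\alpha_kJx_1+(1-\alpha_k)Jz_k\big),\qquad u_k=S_k^{B_\Theta}y_k,\\
C_{k+1}&=\{z\in C_k:\phi(z,u_k)\le\alpha_k\phi(z,x_1)+(1-\alpha_k)\phi(z,x_k)+2\delta_k\},\\
x_{k+1}&=\Pi_{C_{k+1}}x_0,
\end{aligned}\tag{3.1}$$

*where $\alpha_k,\beta_k\in[0,1]$, $\liminf\alpha_k=0$, $\limsup\beta_k<1$ and $\lambda_k\in[a,b]\subset(0,2\mu\alpha)$. Then $\{x_k\}$ converges strongly to $\Pi_Fx_0$.*

*Condition (2.6) can be met in case (a) whenever $\sum r_n=\infty$, and in case (b) for every positive sequence $\{r_n\}$.*

*Proof.* We begin with the last assertion. In case (a), end each block as soon as the sum of its parameters reaches $1$. In case (b), take $\varepsilon_n=1/n$ and $I_k=\{2^{k-1},\dots,2^k-1\}$. Then $\rho_k\ge1/2$ and $\delta_k\le2^{1-k}/\mu$.

Since $A$ is monotone and continuous, Minty's lemma [16] gives

$$\mathrm{VI}(C,A)=\{x\in C:\langle z-x,Az\rangle\ge0\ \ \forall z\in C\}. \tag{3.2}$$

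So $F$ is closed and convex. Each $C_k$ is closed and convex as well, because the terms $\|z\|^2$ cancel in its defining inequality.

We first show that $F\subset C_k$ for all $k$. Suppose this holds for some $k$, and let $p\in F$. By Lemmas 2.8 and 2.9(1),

$$\begin{aligned}
d_k&:=\phi(p,x_k)-\phi(p,w_k)\ge\Big(\mu-\frac b{2\alpha}\Big)\|w_k-x_k\|^2\ge0,\\
d_k'&:=\phi(p,w_k)+\delta_k-\phi(p,v_k)\ge0,\\
d_k''&:=\phi(p,y_k)+\delta_k-\phi(p,u_k)\ge0.
\end{aligned}$$

Applying (2.4) to $z_k$ and to $y_k$, we obtain

$$\phi(p,u_k)+(1-\alpha_k)(1-\beta_k)(d_k+d_k')+d_k''\le\alpha_k\phi(p,x_1)+(1-\alpha_k)\phi(p,x_k)+2\delta_k. \tag{3.3}$$

Hence $p\in C_{k+1}$, and the iteration is well defined. By Lemma 2.3, $x_k\to\bar x:=\Pi_{C_\infty}x_0$, where $C_\infty=\bigcap_kC_k\supset F$.

Next, we show that $\bar x\in F$. Pass to a subsequence on which $\alpha_k\to0$. Since $\bar x\in C_{k+1}$,

$$\phi(\bar x,u_k)\le\alpha_k\phi(\bar x,x_1)+\phi(\bar x,x_k)+2\delta_k\longrightarrow0,$$

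so $u_k\to\bar x$. Fix $p\in F$. Both $\phi(p,u_k)$ and the right side of (3.3) tend to $\phi(p,\bar x)$. As $\limsup\beta_k<1$, it follows that $d_k,d_k',d_k''\to0$.

From $d_k\to0$ we get $w_k\to\bar x$. For $z\in C$, (2.5) gives

$$2\lambda_k\langle z-w_k,Az\rangle\ge\phi(z,w_k)-\phi(z,x_k)\longrightarrow0.$$

Since $\lambda_k\ge a$, we have $\langle z-\bar x,Az\rangle\ge0$. Thus $\bar x\in\mathrm{VI}(C,A)$ by (3.2).

From $w_k\to\bar x$, $d_k'\to0$ and Lemma 2.9(2), we get $0\in T\bar x$ and $v_k\to\bar x$. Then (2.4) shows that

$$\phi(\bar x,y_k)\le\alpha_k\phi(\bar x,x_1)+\phi(\bar x,x_k)+\phi(\bar x,v_k)\longrightarrow0.$$

So $y_k\to\bar x$. Since $d_k''\to0$, Lemma 2.9(2) applied to $B_\Theta$ gives $\bar x\in\mathrm{MEP}(\Theta,\varphi)$.

Finally, $\bar x$ belongs to $F$ and minimizes $\phi(\cdot,x_0)$ over the larger set $C_\infty$. Therefore $\bar x=\Pi_Fx_0$. □

**Corollary 3.2.** *Theorem 3.1 of [6] holds for the unchanged scheme (1.2) with smoothness in place of uniform smoothness, without the condition $\|Ay\|\le\|Ay-Au\|$, with $\liminf\alpha_n=0$, and with $\lambda_n\in[a,b]\subset(0,c^2\alpha)$.*

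*Proof.* Take $I_k=\{k\}$, $\varepsilon_n\equiv0$ and $\mu=c^2/2$. Then (3.1) is (1.2), and (2.6) is (1.3). □

**Example 3.3.** The blocks cannot be omitted when only $\sum r_n=\infty$ is known. Let $E=C=\mathbb R^2$ and let $R$ be the rotation through $\pi/2$. Take $T=R$, $\Theta(x,y)=-\langle y-x,Rx\rangle$, $A=0$, $\varphi=0$ and $\alpha_n=\beta_n=0$. Then $F=\{0\}$, and (1.2) gives

$$u_n=\frac{x_n}{1+r_n^2},\qquad x_{n+1}=\frac{x_n+u_n}{2}.$$

For $r_n=1/n$ and $x_0\ne0$, the limit is not $0$.

## 4. Nonconvergence Theorem

We now show that no change of algorithm can weaken the condition $\sum r_n=\infty$ in infinite dimensions, even when $C=E$ and $A$, $\Theta$, $\varphi$ vanish.

A *method with parameters $\{r_n\}$* consists of arbitrary maps $Q_n:E^{n-1}\to E$ and $P_n:E^n\to E$, where $Q_1$ is a point. Its *run* on a maximal monotone operator $T$ is

$$q_n=Q_n(g_1,\dots,g_{n-1}),\qquad g_n=J^T_{r_n}q_n,\qquad x_n=P_n(g_1,\dots,g_n). \tag{4.1}$$

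Thus the method is deterministic and evaluates the $n$th resolvent once, at a point of its choice. No continuity, linearity or bound on memory is imposed.

**Theorem 4.1.** *Let $E$ be an infinite-dimensional, smooth, 2-uniformly convex Banach space, and let $r_n>0$ with $\sum r_n<\infty$. For every method with parameters $\{r_n\}$, there are two maximal monotone operators with nonempty disjoint zero sets on which its runs coincide. In particular, for at least one of them, $\{x_n\}$ does not converge weakly to a zero.*

*Proof.* The operators are modeled on the midpoint discretization of $d/dt$. They will differ in a boundary condition that the run never detects. For a real sequence $\xi=(\xi_0,\xi_1,\dots)$ put

$$m_k(\xi)=\tfrac12(\xi_{k-1}+\xi_k),\qquad \Delta_k(\xi)=\xi_k-\xi_{k-1}.$$

Then

$$\sum_{k=1}^nm_k(\xi)\Delta_k(\xi)=\tfrac12(\xi_n^2-\xi_0^2). \tag{4.2}$$

*Step 1: answering one query.* Let $e_1,\dots,e_{n-1}$ be linearly independent with span $V$, and let $q\in E$ and $r>0$. We claim that there is $\ell\in E^*$ with the following property. Whenever $f\in\ker\ell$ and $\|f\|=\operatorname{dist}(f,V)=1$, there are a nonzero multiple $e_n$ of $f$ with $\|e_n\|^2\le2r/\mu$, and numbers $\xi_0=1,\xi_1,\dots,\xi_{n-1},\xi_n=0$, such that

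$$g=\sum_{k\le n}m_k(\xi)e_k\quad\text{and}\quad g^*=\frac{Jq-Jg}{r}\quad\text{satisfy}\quad\langle e_k,g^*\rangle=\Delta_k(\xi)\quad(1\le k\le n). \tag{4.3}$$

Each $y\in V$ can be written uniquely as $\sum_{k<n}m_k(\xi)e_k$ with $\xi_0=1$, and $(\xi_0,\dots,\xi_{n-1})$ depends affinely on $y$. Define affine maps $L:V\to V^*$ and $\chi:V\to\mathbb R$ by $\langle e_k,Ly\rangle=\Delta_k(\xi)$ and $\chi(y)=\xi_{n-1}$. For $n=1$ this means $V=\{0\}$ and $\chi=1$. By (4.2),

$$\langle y-y',Ly-Ly'\rangle=\tfrac12\big(\chi(y)-\chi(y')\big)^2. \tag{4.4}$$

For $w\in E$, consider the equation

$$\big(J(y+w)-Jq\big)\big|_V+rLy=0,\qquad y\in V. \tag{4.5}$$

Its left side is continuous and $\mu$-strongly monotone on the finite-dimensional space $V$, so there is exactly one solution. Let $y_0$ be the solution for $w=0$, and put $\ell=Jy_0-Jq$.

Given $f$ as above, let $y_t$ be the solution for $w=tf$. Write $g(t)=y_t+tf$ and $\chi_t=\chi(y_t)$. Strong monotonicity gives

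$$\mu\|y_{t'}-y_t\|\le\big\|\big(J(y_t+t'f)-J(y_t+tf)\big)\big|_V\big\|,$$

so $y_t$ is continuous in $t$. Hence $\psi(t)=t\langle f,Jg(t)-Jq\rangle$ is continuous too. From $\langle f,\ell\rangle=0$, (4.5), (4.4) and (2.2),

$$\begin{aligned}
\psi(t)&=\langle g(t)-y_0,Jg(t)-Jy_0\rangle+r\langle y_t-y_0,Ly_t-Ly_0\rangle\\
&\ge\mu\|g(t)-y_0\|^2+\frac r2(\chi_t-\chi_0)^2.
\end{aligned}\tag{4.6}$$

Since $\operatorname{dist}(f,V)=1$, we have $|t|\le\|g(t)-y_0\|$, and hence $\|y_t-y_0\|\le2\|g(t)-y_0\|$. So $|\chi_t-\chi_0|$ is at most a constant times $\|g(t)-y_0\|$. Consequently, as $t\to\infty$,

$$\psi(t)-\frac r2\chi_t^2\ge\mu\|g(t)-y_0\|^2-r\chi_0(\chi_t-\chi_0)-\frac r2\chi_0^2\longrightarrow\infty.$$

Suppose that $\chi_0\ne0$. Then the left side is negative at $t=0$, so $\psi(t)=r\chi_t^2/2$ for some $t>0$. By (4.6), $\mu t^2\le r\chi_t^2/2$. Thus $\chi_t\neq0$, and $e_n=(2t/\chi_t)f$ satisfies $0<\|e_n\|^2\le2r/\mu$. Take the sequence $\xi$ that represents $y_t$, and append $\xi_n=0$. Then $m_n(\xi)e_n=tf$, so $g=g(t)$. The equations (4.3) for $k<n$ are (4.5), and

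$$\langle e_n,g^*\rangle=-\frac{2\psi(t)}{r\chi_t}=-\chi_t=\Delta_n(\xi).$$

If $\chi_0=0$, take $e_n=(2r/\mu)^{1/2}f$ and the sequence that represents $y_0$, followed by $\xi_n=0$. Then $g=y_0$ and $\langle e_n,g^*\rangle=0=\Delta_n(\xi)$. This proves the claim.

*Step 2: constructing the run.* Since $\sum r_n<\infty$, there are integers $0=n_0<n_1<\cdots$ such that

$$R_i=\sum_{n_{i-1}<n\le n_i}r_n\quad\text{satisfies}\quad\sum_i\sqrt{R_i}<\infty.$$

By Lemma 2.6, choose subspaces $W_i$ of dimension $3n_i$, with Euclidean norms satisfying $\|\cdot\|\le|\cdot|_i\le2\|\cdot\|$.

Suppose that $e_k,g_k,g_k^*$ are defined for $k<n$, where $n_{i-1}<n\le n_i$. Put $q_n=Q_n(g_1,\dots,g_{n-1})$, and let $\ell$ be given by Step 1 for $q=q_n$, $r=r_n$. Consider the vectors of $W_i$ that are annihilated by $\ell,g_1^*,\dots,g_{n-1}^*$ and are $|\cdot|_i$-orthogonal to $e_k$ for $n_{i-1}<k<n$. They form a subspace of dimension at least $3n_i-(2n-1)>n-1$.

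By Lemma 2.7, this subspace contains $f$ with $\|f\|=\operatorname{dist}(f,V)=1$. Step 1 now supplies $e_n\notin V$, a pair $(g_n,g_n^*)$, and a sequence $\xi^n$, which we extend by zeros.

Every later $e_k$ is annihilated by $g_n^*$. Hence, for all $n$,

$$Jg_n+r_ng_n^*=Jq_n,\qquad g_n=\sum_{k\ge1}m_k(\xi^n)e_k,\qquad\langle e_k,g_n^*\rangle=\Delta_k(\xi^n)\quad(k\ge1). \tag{4.7}$$

By orthogonality, a sum of consecutive $e_k$ with indices in $(n_{i-1},n_i]$ has norm at most $(8R_i/\mu)^{1/2}$. Therefore the series $p=\sum_ke_k$ converges in $E$.

*Step 3: the two operators.* For $\theta\in\{0,\frac12\}$, let $G_\theta$ consist of all $(y,y^*)\in E\times E^*$ for which some eventually constant sequence $\xi$, with limit $\xi_\infty$, satisfies

$$\xi_0=1+\theta\xi_\infty,\qquad y=\sum_{k\ge1}m_k(\xi)e_k,\qquad\langle e_k,y^*\rangle=\Delta_k(\xi)\quad(k\ge1).$$

The series converges because $\sum e_k$ does, and $G_\theta$ is an affine set. If $\zeta$ is the difference of the sequences of two of its elements, then $\zeta_0=\theta\zeta_\infty$, and (4.2) gives

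$$\langle y-\tilde y,y^*-\tilde y^*\rangle=\tfrac12(1-\theta^2)\zeta_\infty^2\ge0.$$

So $G_\theta$ has a maximal monotone extension $T_\theta$.

By (4.7), $(g_n,g_n^*)\in G_\theta$ for both values of $\theta$, and $J^{T_\theta}_{r_n}q_n=g_n$. By induction, both runs are the one constructed in Step 2.

The constant sequence $\xi\equiv1/(1-\theta)$ shows that $(p_\theta,0)\in G_\theta$, where $p_\theta=p/(1-\theta)$. So $T_\theta$ has a zero. Let $x$ be any zero of $T_\theta$. The line through $(p_\theta,0)$ and $(g_1,g_1^*)$ lies in $G_\theta$, so

$$\langle p_\theta+\tau(g_1-p_\theta)-x,\ \tau g_1^*\rangle\ge0\qquad\text{for all }\tau\in\mathbb R.$$

The coefficient of $\tau$ must vanish. Since $\langle p,g_1^*\rangle=\sum_k\Delta_k(\xi^1)=-1$, this gives $\langle x,g_1^*\rangle=-1/(1-\theta)$. The two zero sets therefore lie in distinct parallel hyperplanes. □

The same proof applies if the method may choose its $n$th parameter adaptively in $(0,r_n]$: one uses Step 1 with the chosen value.

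In finite dimensions the obstruction disappears, because an exhaustive choice of queries determines the zero set.

**Proposition 4.2.** *Let $E$ be finite-dimensional, smooth and 2-uniformly convex, let $T$ be maximal monotone, and let $0<r_n\to0$. Suppose that every point of $E$ is the limit of a subsequence of $\{q_n\}$. Put $g_n=J^T_{r_n}q_n$, $g_n^*=(Jq_n-Jg_n)/r_n$ and $H_n=\{z:\langle g_n-z,g_n^*\rangle\ge0\}$. Then $\bigcap_nH_n=T^{-1}0$.*

*Proof.* By monotonicity, every zero lies in each $H_n$. Conversely, let $\bar x\in\bigcap_nH_n$, and let $D$ be the closure of $D(T)$, which is convex. By (2.3),

$$\phi(z,g_n)+2r_n\langle g_n-z,g_n^*\rangle\le\phi(z,q_n)\qquad(z\in E). \tag{4.8}$$

Taking $z=\bar x$ and a subsequence with $q_n\to\bar x$, we get $g_n\to\bar x$ along it. So $\bar x\in D$.

Next, let $q_n\to w\in D$ along a subsequence. For $(z,z^*)\in T$, (4.8) and monotonicity give

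$$\mu\|g_n-z\|^2\le\phi(z,q_n)+2r_n\|z^*\|\,\|g_n-z\|.$$

Hence $\mu\limsup\|g_n-z\|^2\le\phi(z,w)$. Letting $z\to w$ in $D(T)$ shows that $g_n\to w$ along the subsequence.

Choose an affine basis $z_0,\dots,z_d\in D(T)$ of the affine hull of $D(T)$, with centroid $\bar z$, and choose $z_i^*\in Tz_i$. Fix $(z,z^*)\in T$ and $\tau\in(0,1)$. Take a subsequence along which $g_n\to\frac{1-\tau}2(z+\bar x)+\tau\bar z\in D$. For large $n$ in it,

$$g_n=\frac{1-\tau}2(z+\bar x)+\tau\sum_i\kappa_{n,i}z_i,\qquad\kappa_{n,i}\ge0,\quad\sum_i\kappa_{n,i}=1.$$

Therefore

$$\begin{aligned}
0&=\frac{1-\tau}2\big(\langle g_n-z,g_n^*\rangle+\langle g_n-\bar x,g_n^*\rangle\big)+\tau\sum_i\kappa_{n,i}\langle g_n-z_i,g_n^*\rangle\\
&\ge\frac{1-\tau}2\langle g_n-z,z^*\rangle+\tau\sum_i\kappa_{n,i}\langle g_n-z_i,z_i^*\rangle.
\end{aligned}$$

Letting $n\to\infty$ and then $\tau\to0$ gives $\langle\bar x-z,z^*\rangle\le0$. Hence $0\in T\bar x$. □

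**Theorem 4.3.** *Let $E$ be a smooth, 2-uniformly convex Banach space, $x_0\in E$ and $\{r_n\}\subset(0,\infty)$. The following are equivalent.*

1. *Some method with parameters $\{r_n\}$ converges strongly to $\Pi_{T^{-1}0}x_0$ for every maximal monotone $T$ with $T^{-1}0\ne\emptyset$.*
2. *Some method with parameters $\{r_n\}$ converges weakly to a zero of every such $T$.*
3. *Either $\sum r_n=\infty$ or $\dim E<\infty$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Theorem 4.1.

If $\sum r_n=\infty$, apply Theorem 3.1(a) with $C=E$, $A=0$, $\Theta=0$ and $\varphi=0$. The scheme evaluates $J^T_{r_1},J^T_{r_2},\dots$ once each and in this order. Reporting the latest outer iterate after each evaluation gives a method as in (1).

If $\dim E<\infty$ and $\sum r_n<\infty$, take the queries of Proposition 4.2 and put $x_n=\Pi_{H_1\cap\dots\cap H_n}x_0$. Then (1) follows from Lemma 2.3. □

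## 5. Application to Complementarity Problems

Let $C$ be a closed convex cone, and put $C^*=\{y^*\in E^*:\langle y,y^*\rangle\ge0\ \forall y\in C\}$. The *complementarity problem* has the solution set

$$\mathrm{CP}(C,A)=\{u\in C:Au\in C^*,\ \langle u,Au\rangle=0\}.$$

**Theorem 5.1.** *Let $E$, $T$, $A$, $\Theta$, $\varphi$, $\{\alpha_k\}$, $\{\beta_k\}$ and $\{\lambda_k\}$ be as in Theorem 3.1, with $C$ a nonempty closed convex cone. Assume that*

$$F'=\mathrm{CP}(C,A)\cap T^{-1}0\cap\mathrm{MEP}(\Theta,\varphi)\ne\emptyset$$

*and that $\sum r_n=\infty$. Take $\varepsilon_n\equiv0$ and blocks with $\sum_{n\in I_k}r_n\ge1$. Then the sequence (3.1) converges strongly to $\Pi_{F'}x_0$.*

*Proof.* Clearly $\mathrm{CP}(C,A)\subset\mathrm{VI}(C,A)$. Conversely, let $u\in\mathrm{VI}(C,A)$. Testing with $0$ and $2u$ gives $\langle u,Au\rangle=0$, and then $Au\in C^*$. So $F'=F$, and Theorem 3.1(a) applies. □
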